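\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{condition}{\bf Assumption}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{problem}{\bf Problem}
\newtheorem{remark}{\bf Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sig}{sig}

\begin{document}

\title{\Large A Short Proof of Fault-Tolerant Formation Tracking for Heterogeneous Multi-Agent Systems by Static Funnel Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the formation tracking problem of Feng and Hu for nonlinear agents with time-varying actuator faults and unknown, nonidentical control signs, over a directed graph with a spanning tree rooted at the leader. Their main theorem asserts that a particular adaptive controller solves the problem. For that controller the assertion is false, as two counterexamples show. We prove the same asymptotic conclusion, from all initial states and under their four assumptions, with a different law: a linear estimator and a static funnel feedback. We assume the usual regularity of the data, and that actuator effectiveness is bounded away from zero on bounded time intervals, which is automatic when it is continuous. The proof needs one barrier inequality and elementary facts on stable linear systems. The law has gains that grow with time and a singular set that solutions never reach. We also give short proofs for their finite-time estimator, under explicit gain conditions, and for a repaired Nussbaum controller, when the control coefficients are uniformly bounded and bounded away from zero.
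\end{abstract}

\section{Introduction}
Formation tracking asks a group of agents to follow a leader at prescribed offsets, although only some of them observe it. Actuator faults make the control coefficient of each agent unknown and time-varying. Feng and Hu \cite{FH} pose this problem for high-order nonlinear agents whose control signs are also unknown. Their main result, \cite[Theorem 2]{FH}, claims asymptotic tracking. Its proof combines a finite-time estimator, backstepping, two adaptive laws, a Nussbaum gain and Barbalat's lemma.

Two approaches to unknown control signs are relevant here. The first uses a dynamic Nussbaum gain \cite{Nussbaum}, which is known to need extra care when the coefficient varies in time \cite{Ye,Chen}. The second uses a gain that becomes singular at a prescribed error bound, as in funnel control \cite{IRS} and in the fault-tolerant prescribed performance design of \cite{ZY}. For a single system, Berger, Ilchmann and Ryan \cite{BIR} obtain asymptotic tracking with nested barriers, one for each order of the system. They require a bounded reference and a high-gain property that is uniform in time. Dennst\"adt \cite{Den} replaces the inner barriers by a linear filter and obtains a nonvanishing error bound for small initial errors. For networks, Ni \emph{et al.} \cite{Ni} combine a first-order reference estimator with a prescribed performance controller.

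We follow the second approach and contribute the following.

\textbf{(a)} We prove that the problem of \cite{FH} is solvable under its four assumptions, with the regularity conventions of Section II-C. The control law uses no bound on the leader, the faults or the nonlinearities.
\begin{itemize}
\item Compared with \cite{FH}, the proof has no nonsmooth analysis, backstepping, parameter estimates, Nussbaum lemma or Barbalat argument.
\item The feedback formula is the first-order controller of \cite[Example 1.6]{BIR}, with a cosine in place of a sine. The barrier argument also comes from that literature, and the filtered error is classical \cite{SL}. We claim none of these as new.
\item Compared with \cite{BIR,Den}, we need neither a recursion over the system order nor estimates that are uniform in time. Convergence is built into the domain of the feedback, so it suffices to exclude finite escape. For the same reason the leader may be unbounded and the effectiveness may tend to zero as $t\to\infty$. Both cases are allowed in \cite{FH} and lie outside the hypotheses of \cite{BIR,Den}.
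\end{itemize}

\textbf{(b)} We show that the change of controller is forced. The controller of \cite{FH} can produce finite escape even with a resting leader, no faults and a control coefficient in $[1/3,1]$. Thus \cite[Theorem 2]{FH} cannot be proved word for word. We keep its hypotheses and its tracking conclusion, and replace its control law.

\textbf{(c)} We show how much of the original design can be retained. Its estimator converges in finite time under explicit gain conditions. Its Nussbaum function works in a modified controller if the control coefficients are uniformly bounded and bounded away from zero.

Section II states the problem, and Section III completes the main proof. Sections IV and V establish (c) and (b), respectively, and are not needed for (a). All statements about \cite{FH} refer to its arXiv text. Its application to manipulators is not treated here.

\section{Preliminaries and Problem Formulation}
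\subsection{Notation}
We write $\col(\cdot)$ for a stacked vector, $1_N$ for the vector of ones, $\otimes$ for the Kronecker product and $\|\cdot\|$ for the Euclidean norm. The map $\sig^\alpha(v)=|v|^\alpha\sgn(v)$ acts entrywise. For $x=\col(x_1,\dots,x_m)$ with $x_k\in\mathbb R^n$, put
\begin{equation}
\sigma(x)=\sum_{k=1}^m\binom{m-1}{k-1}x_k .
\end{equation}
If $x=\col(y,\dot y,\dots,y^{(m-1)})$, then $\sigma(x)=(\frac{d}{dt}+1)^{m-1}y$.

\subsection{Graph Theory}
Node $0$ is the leader and nodes $1,\dots,N$ are the followers. The weight $a_{ij}$ is positive if follower $i$ receives information from node $j\ne i$, and is zero otherwise. The matrix $H\in\mathbb R^{N\times N}$ has entries $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $i\neq j$. Hence $\sum_{j=0}^Na_{ij}(v_j-v_i)=-(Hv)_i$ whenever $v_0=0$.

\subsection{Problem Formulation}
As in \cite{FH}, agent $i=0,\dots,N$ has output $y_i\in\mathbb R^n$ and state $x_i=\col(x_{i,1},\dots,x_{i,m})$, where $x_{i,k}=y_i^{(k-1)}$. The followers obey
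\begin{equation}\label{plant}
\dot x_{i,m}=f_i^T(x_i)\theta_i+g_i(x_i)\big[\phi_i(t)u_i+\psi_i(t)\big]+d_i(x_i,t).
\end{equation}
Here $u_i\in\mathbb R^n$ is the input, $\theta_i$ is an unknown constant, $g_i$ is an unknown scalar coefficient and $d_i$ is a bounded disturbance. The actuator effectiveness $\phi_i$ and the bias $\psi_i$ describe the faults. The assumptions of \cite{FH} are as follows.

\begin{condition}\label{Ag}
There are continuous positive functions $g_i^\pm$ with $g_i^-\le|g_i|\le g_i^+$. The sign of $g_i$ is unknown.
\end{condition}
\begin{condition}\label{Af}
$0<\phi_i(t)\le1$, and $\psi_i$ is bounded.
\end{condition}
\begin{condition}\label{Al}
The leader's input $\dot x_{0,m}$ and its derivative are bounded. Only followers with $a_{i0}>0$ observe $x_0$.
\end{condition}
\begin{condition}\label{At}
The graph has a directed spanning tree rooted at the leader.
\end{condition}

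\emph{Regularity conventions.} These are left implicit in \cite{FH}. We take $f_i,g_i,d_i$ continuous in $x_i$ and $d_i,\phi_i,\psi_i$ measurable in $t$. In particular, each $g_i$ has a constant sign. We also require
\begin{equation}\label{local}
\inf_{0\le t\le T}\phi_i(t)>0\quad\text{for each finite }T.
\end{equation}
This follows from Assumption \ref{Af} if $\phi_i$ is continuous, or piecewise continuous with positive one-sided limits. Section V-A shows that it cannot simply be omitted.

Solutions are locally absolutely continuous, and relations between derivatives hold almost everywhere. We use the standard Carath\'eodory theory \cite[Section I.5]{Hale}: maximal solutions exist, and one with a finite lifetime leaves every compact subset of the domain of the equation.

\begin{problem}\label{P}
Find a distributed law $u_i=h_{i1}(x_i,\hat x_i)$, $\dot{\hat x}_i=h_{i2}(\hat x_i,\hat x_j)$, with $h_{i1},h_{i2}$ smooth on their domains and $j$ ranging over the neighbors of $i$, such that
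\begin{equation}\label{goal}
y_i-y_0\to\Delta_i,\qquad x_{i,k}-x_{0,k}\to0\quad(k=2,\dots,m)
\end{equation}
as $t\to\infty$, where the offsets $\Delta_i\in\mathbb R^n$ are given.
\end{problem}

We need two textbook facts and include their proofs.

\begin{lemma}\label{linear}
Let $A$ be Hurwitz, and let $\dot\xi=A\xi+b(t)$ on $[t_0,\omega)$, where $\omega\le\infty$ and $b$ is locally bounded. If $b$ is bounded, so is $\xi$. If $\omega=\infty$ and $b\to0$, then $\xi\to0$. The same two implications lead from $\sigma(x)$ to $x=\col(y,\dots,y^{(m-1)})$.
\end{lemma}
\begin{IEEEproof}
The first two claims follow from variation of constants, since $\|e^{At}\|$ decays exponentially. The equation $(\frac d{dt}+1)^{m-1}y=\sigma(x)$ is a system of this type for $\col(y,\dots,y^{(m-2)})$, with all eigenvalues equal to $-1$. Finally, $y^{(m-1)}$ is a linear combination of this state and $\sigma(x)$. For $m=1$ we simply have $x=\sigma(x)$.
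\end{IEEEproof}

\begin{lemma}\label{graph}
Under Assumption \ref{At}, $-H$ is Hurwitz.
\end{lemma}
\begin{IEEEproof}
Suppose $Hv=\lambda v$ with $v\ne0$ and $\operatorname{Re}\lambda\le0$, and put $v_0=0$. If $|v_i|$ is maximal, then
\[
h_{ii}|v_i|\le|(h_{ii}-\lambda)v_i|\le\sum_{j=0}^Na_{ij}|v_j|\le h_{ii}|v_i|.
\]
Hence $|v_j|=|v_i|$ whenever $a_{ij}>0$. Following the tree back to the leader gives $|v_0|>0$, a contradiction.
\end{IEEEproof}

\section{Main Result}
As in \cite{FH}, each follower builds a local reference and then tracks it. By Lemma \ref{linear}, it is enough to estimate the single signal $w_0=\sigma(x_0)$.

\subsection{Distributed Linear Leader Estimator Design}
\textit{\textbf{Distributed Linear Estimator}}: from any $w_i(0)\in\mathbb R^n$, follower $i$ runs
\begin{equation}\label{est}
\dot w_i=t^m\sum_{j=0}^Na_{ij}(w_j-w_i).
\end{equation}

\begin{theorem}\label{T1}
Under Assumptions \ref{Al} and \ref{At}, each $w_i$ is continuously differentiable on $[0,\infty)$, and $w_i-w_0\to0$.
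\end{theorem}
\begin{IEEEproof}
The system is linear with continuous coefficients and input, which gives the first claim. Since $\dot x_{0,m}$ is bounded, integration gives $\dot w_0=O(t^{m-1})$. For $t\geq1$, in the time $\tau=t^{m+1}/(m+1)$, the error $\tilde w=\col(w_1-w_0,\dots,w_N-w_0)$ satisfies
\begin{equation}\label{esterr}
\frac{d\tilde w}{d\tau}=-(H\otimes I_n)\tilde w-t^{-m}\,1_N\otimes\dot w_0 .
\end{equation}
The last term tends to zero, so $\tilde w\to0$ by Lemmas \ref{linear} and \ref{graph}.
\end{IEEEproof}

\subsection{Fault-Tolerant Formation Tracking Control}
\textit{\textbf{Fault-Tolerant Static Controller}}: with $s_i=\sigma(x_i)-w_i-\Delta_i$, set
\begin{equation}\label{ctrl}
z_i=t\,s_i,\qquad \kappa_i=\frac1{1-\|z_i\|^2},\qquad u_i=\kappa_i\cos(\kappa_i)\,z_i .
\end{equation}
This has the form required in Problem \ref{P}, with $\hat x_i=(w_i,t)$. The feedback is smooth on the domain $t\|s_i\|<1$, which contains every state at $t=0$. By \eqref{plant},
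\begin{equation}\label{sdot}
\dot s_i=G_iu_i+F_i,\qquad G_i=g_i\phi_i,\qquad
F_i=\sum_{k=1}^{m-1}\binom{m-1}{k-1}x_{i,k+1}+f_i^T\theta_i+g_i\psi_i+d_i-\dot w_i .
\end{equation}

\begin{theorem}\label{T2}
Under Assumptions \ref{Ag}--\ref{At} and the regularity conventions, the law \eqref{est}, \eqref{ctrl} solves Problem \ref{P}. That is, from any initial states, every maximal solution exists on $[0,\infty)$ and satisfies \eqref{goal}.
\end{theorem}
\begin{IEEEproof}
The estimates do not depend on the followers' states, so we may treat one follower at a time. Let $x_i$ be a maximal solution in the domain $t\|s_i\|<1$, defined on $[0,\omega)$. Fix $t_0\in(0,\omega)$, let $\epsilon=\pm1$ be the sign of $g_i$, and suppose that $\omega<\infty$.

\textbf{Step 1: the state is bounded.} On $[t_0,\omega)$ we have $\|s_i\|<1/t_0$, and $w_i,\dot w_i$ are bounded. Thus $\sigma(x_i)$ is bounded, and so is $x_i$ by Lemma \ref{linear}. By continuity of $f_i,g_i$ and by \eqref{local}, there are constants $c,C>0$ such that
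\[
\epsilon G_i\ge c,\qquad \|F_i+s_i/t\|\le C\qquad\text{on }[t_0,\omega).
\]

\textbf{Step 2: the gain is bounded.} We have $\dot z_i=t(G_iu_i+F_i+s_i/t)$, $\|z_i\|<1$ and $\kappa_i\|z_i\|^2=\kappa_i-1$. Therefore
\begin{equation}\label{barrier}
\dot\kappa_i=2\kappa_i^2z_i^T\dot z_i\le2t\kappa_i^2\big[C+G_i(\kappa_i-1)\cos\kappa_i\big].
\end{equation}
Choose $K>\max\{\kappa_i(t_0),\,1+2C/c\}$ with $\cos K=-\epsilon$. Whenever $K\le\kappa_i\le K+1$, we have $\epsilon\cos\kappa_i\le-\cos1<-1/2$, so the bracket in \eqref{barrier} is negative. Hence $\kappa_i$ cannot cross this interval upwards, and $\kappa_i\le K+1$ on $[t_0,\omega)$.

By Steps 1 and 2, the solution stays in a compact subset of the domain. This contradicts $\omega<\infty$.

\textbf{Step 3: convergence.} Since $\omega=\infty$, we have $\|s_i(t)\|<1/t$ for all $t>0$. With Theorem \ref{T1},
\[
\Big(\frac d{dt}+1\Big)^{m-1}(y_i-y_0-\Delta_i)=s_i+(w_i-w_0)\to0 .
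\]
Lemma \ref{linear} now gives \eqref{goal}.
\end{IEEEproof}

\begin{remark}
If moreover $x_0$ is bounded and $\inf_{t\ge0}\phi_i>0$, then $w_i,x_i,\kappa_i,u_i$ are bounded. Indeed, by \eqref{esterr}, $v=t^m\tilde w$ satisfies
\[
dv/d\tau=-(H\otimes I_n)v-1_N\otimes\dot w_0+(m/t)\tilde w .
\]
So $v$ is bounded by Lemma \ref{linear}, and hence so is $\col(\dot w_1,\dots,\dot w_N)=-(H\otimes I_n)v$. Steps 1 and 2 then apply on $[t_0,\infty)$.
\end{remark}

\begin{remark}
The proof does not use the bound on $\ddot x_{0,m}$, and the controller does not use $f_i$. On the other hand, the factors $t$ and $t^m$ amplify measurement noise. As pointed out in \cite{BIR}, this limits the practical use of funnels that shrink to zero.
\end{remark}

\section{Application to the Original Estimator and Nussbaum Gain}
The proof of Theorem \ref{T2} uses only that $w_i$ is independent of the followers' states and satisfies the conclusion of Theorem \ref{T1}. Its last step uses only that $s_i\to0$. Either layer can therefore be exchanged.

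\subsection{Finite-Time Leader Estimation}
With $\hat x_{0,k}=x_{0,k}$, $\hat x_{i,m+1}=\eta_i$, positive gains and exponents $\gamma_k,\alpha\in(0,1)$, the estimator of \cite{FH} takes the form
\begin{equation}\label{ft}
\begin{aligned}
\dot{\hat x}_{i,k}&=\hat x_{i,k+1}+\kappa_{ki}\sig^{\gamma_k}\Big(\sum_{j=0}^Na_{ij}(\hat x_{j,k}-\hat x_{i,k})\Big),\qquad k=1,\dots,m,\\
\dot\eta_i&=\kappa_{\eta i}\big[\sig^\alpha(e_i^\eta)+\sgn(e_i^\eta)\big],\qquad e_i^\eta=\sum_{j=1}^Na_{ij}(\eta_j-\eta_i)+a_{i0}(\varrho_i-\eta_i),\\
\dot\xi_i&=\varrho_i+\lambda_i\sig^{1/2}(x_{0,m}-\xi_i),\qquad \dot\varrho_i=\mu_i\sgn(x_{0,m}-\xi_i),
\end{aligned}
\end{equation}
where $\lambda_i=a_{i0}\kappa_{\xi i}$ and $\mu_i=a_{i0}\kappa_{\varrho i}$. Solutions are understood in Filippov's sense. One lemma handles all the network layers.

\begin{lemma}\label{lone}
Let Assumption \ref{At} hold, let $v:[T,\infty)\to\mathbb R^N$ be locally absolutely continuous, and put $e=-Hv$. Suppose that $\dot v_i\sgn(e_i)\ge c|e_i|^\alpha$ wherever $e_i\ne0$, with $c>0$ and $0<\alpha<1$. Then $v=0$ after a finite time.
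\end{lemma}
\begin{IEEEproof}
The off-diagonal entries of $-H$ are nonnegative, so $H^{-1}=\int_0^\infty \exp(-Ht)\,dt$ is entrywise nonnegative. Hence $b^T=1_N^TH^{-1}$ has positive entries. Almost everywhere,
\[
\frac d{dt}|e_i|\le-h_{ii}|\dot v_i|+\sum_{j=1}^Na_{ij}|\dot v_j|.
\]
Where $e_i\ne0$, this holds because $\dot v_i$ has the sign of $e_i$. On $\{e_i=0\}$ we have $\dot e_i=0$ almost everywhere, so the left side vanishes and the right side is nonnegative. Thus $V=\sum_ib_i|e_i|$ satisfies $\dot V\le-\sum_i|\dot v_i|\le-c'V^\alpha$ for some $c'>0$. It follows that $V$ reaches zero in finite time and stays there.
\end{IEEEproof}

\begin{theorem}\label{T3}
Let Assumptions \ref{Al} and \ref{At} hold, and let $L$ bound the entries of $\ddot x_{0,m}$ in absolute value. Suppose that $\kappa_{\eta i}\ge L$ for all $i$, and that $\mu_i>L$ and $\lambda_i^2>2(\mu_i+L)$ whenever $a_{i0}>0$. Then every maximal solution of \eqref{ft} is global, and $\hat x_{i,k}=x_{0,k}$ for all $i$ and $k\le m$ after a finite time. Consequently, Theorem \ref{T2} also holds with $w_i=\sigma(\col(\hat x_{i,1},\dots,\hat x_{i,m}))$.
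\end{theorem}
\begin{IEEEproof}
The right side of \eqref{ft} grows at most linearly in the state, so solutions are global. It acts entrywise, so we may take $n=1$.

\textbf{Step (i):} Let $a_{i0}>0$. The errors $p=\xi_i-x_{0,m}$ and $q=\varrho_i-\dot x_{0,m}$ satisfy $\dot p=q-\lambda_i\sig^{1/2}(p)$ and $\dot q=-\mu_i\sgn(p)-\ddot x_{0,m}$. Choose $c$ with $2(\mu_i+L)<c<\lambda_i^2$, and define the locally Lipschitz function
\[
V=\max\{c|p|,q^2\}\ \text{ if }pq\ge0,\qquad V=c|p|+q^2\ \text{ if }pq\le0 .
\]
The times at which $p=0\ne q$ are isolated. At almost every other time with $V>0$,
\[
\dot V\le\begin{cases}
-c(\lambda_i-\sqrt c)|p|^{1/2},& pq\ge0,\ c|p|\ge q^2,\\
-2(\mu_i-L)|q|,& pq>0,\ c|p|<q^2,\\
-c\lambda_i|p|^{1/2}-(c-2\mu_i-2L)|q|,& pq<0 .
\end{cases}
\]
Here we used that two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Hence $\dot V\le-c'V^{1/2}$ for some $c'>0$, and $\varrho_i=\dot x_{0,m}$ after a finite time.

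\textbf{Step (ii):} Once this holds for all $i$ with $a_{i0}>0$, the errors $v_i=\eta_i-\dot x_{0,m}$ satisfy $e^\eta=-Hv$. Lemma \ref{lone} applies because $\kappa_{\eta i}\ge L$. Then apply it to $v_i=\hat x_{i,k}-x_{0,k}$ for $k=m,\dots,1$ in turn. This is possible because, once layer $k+1$ is exact, $\dot v_i=\kappa_{ki}\sig^{\gamma_k}(-(Hv)_i)$.
\end{IEEEproof}

\begin{remark}
The last line of \eqref{ft} is Levant's differentiator \cite{Levant}, whose convergence is well known. The function in Step (i) is modeled on the piecewise Lyapunov functions of \cite{SH,Seeber}. A weaker gain condition is obtained in \cite{SH}.
\end{remark}

\subsection{A Nonsingular Controller under Uniform Bounds}
Let $w_i$ come from Theorem \ref{T1} or Theorem \ref{T3}. We keep the function $\mathcal N(k)=e^{k^2}\cos(\pi k/2)+1$ and the smoothed sign of \cite{FH}, but make the argument of $\mathcal N$ monotone, as in the classical design \cite{Nussbaum}. With $\delta=e^{-t}$ and $\Phi_i=1+\|x_i\|+\|f_i(x_i)\|+\|\dot w_i\|$, set
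\begin{equation}\label{nuss}
u_i=\mathcal N(\kappa_i)\bar u_i,\qquad \bar u_i=s_i+\frac{\Phi_i^2s_i}{\sqrt{\Phi_i^2\|s_i\|^2+\delta^2}},\qquad\dot\kappa_i=s_i^T\bar u_i .
\end{equation}

\begin{theorem}\label{T4}
In addition to the hypotheses of Theorem \ref{T2}, suppose that $f_i$ is known and that $|g_i\phi_i|\ge c$ and $|g_i|\le C$ everywhere, for unknown constants $c,C>0$. Then the conclusion of Theorem \ref{T2} on global existence and \eqref{goal} holds with \eqref{nuss} in place of \eqref{ctrl}.
\end{theorem}
\begin{IEEEproof}
In \eqref{sdot}, $\|F_i\|\le M\Phi_i$ for a constant $M$. The inequality $r\le\sqrt{r^2+\delta^2}\le r^2/\sqrt{r^2+\delta^2}+\delta$ gives $\Phi_i\|s_i\|\le\dot\kappa_i+\delta$. Let $\epsilon$ be the sign of $g_i$, and put $B(k)=M+\max\{c\epsilon\mathcal N(k),C\epsilon\mathcal N(k)\}$. Since $\dot\kappa_i\ge\|s_i\|^2\ge0$,
\begin{equation}\label{mono}
\frac d{dt}\frac{\|s_i\|^2}2\le B(\kappa_i)\dot\kappa_i+M\delta .
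\end{equation}
So $\int_{\kappa_i(0)}^{\kappa_i(t)}B$ is bounded below.

Take a large even integer $\ell$ with $\epsilon\cos(\pi\ell/2)=-1$. The integral of $B$ over $[\kappa_i(0),\ell]$ is at most a constant times $\ell e^{(\ell-1)^2}$, while its integral over $[\ell,\ell+\frac12]$ is at most $M/2-ce^{\ell^2}/4$. The sum tends to $-\infty$ as $\ell\to\infty$, so $\kappa_i$ is bounded.

The right side of \eqref{mono} is therefore absolutely integrable, and $s_i$ is bounded. Lemma \ref{linear} excludes finite escape. By \eqref{mono}, $\|s_i\|^2$ has a limit, which is zero because $\int_0^\infty\|s_i\|^2\le\int_0^\infty\dot\kappa_i<\infty$. The argument of Step 3 of Theorem \ref{T2} finishes the proof.
\end{IEEEproof}

\section{Counterexamples}
Take one follower, $n=1$, $m=2$, $\Delta_1=0$ and a leader resting at the origin. The estimator \eqref{ft} then has the zero solution, whatever its gains. Write $x=(x_1,x_2)$ for the follower's state and $s=x_2+k_1x_1$. The controller of \cite[Section III-B]{FH} becomes
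\begin{equation}\label{orig}
\begin{gathered}
u=\mathcal N(\kappa)\bar u,\qquad\bar u=v+f(x)\hat\theta,\qquad v=k_2s+x_1+k_1x_2+\frac{\hat\varepsilon s}{\sqrt{s^2+\delta^2}},\\
\dot\kappa=k_\kappa s\bar u,\qquad\dot{\hat\theta}=\Gamma_\theta f(x)s,\qquad\dot{\hat\varepsilon}=\frac{\Gamma_\varepsilon s^2}{\sqrt{s^2+\delta^2}} .
\end{gathered}
\end{equation}
Fix any positive gains and any smooth, positive, integrable $\delta(t)$.

\subsection{Fading Actuator Effectiveness}
Let $f=\psi=0$ and $g=d=1$. Consider any finite-dimensional controller that is smooth on an open set, and connect it to the auxiliary plant
\[
\ddot y=1+\frac u{1+u^2}\in\Big[\frac12,\frac32\Big].
\]
Let $[0,T)$ be the maximal interval of the solution. Define $\phi(t)=1/(1+u(t)^2)$ on it, and $\phi=1$ afterwards. The same trajectory solves the closed loop for \eqref{plant} with this fault.

If $T=\infty$, then $\phi$ is smooth, all assumptions and conventions hold, and $y\to\infty$. This is the case for \eqref{orig}, since $\hat\theta$ is constant and $\hat\varepsilon,\kappa$ are obtained from $x$ by successive integrations. It is also the case for any law of the form in Problem \ref{P} whose estimator has a global solution and whose $h_{i1}$ is defined everywhere. So a law of that form must have a restricted domain, as \eqref{ctrl} does.

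If $T<\infty$, the trajectory cannot be continued. Thus no controller of this kind handles every measurable $\phi$ with values in $(0,1]$, which is the reason for \eqref{local}.

\subsection{Finite Escape with a Uniformly Bounded Coefficient}
Uniform bounds do not rescue \eqref{orig}. Let $\phi=1$ and $\theta=\psi=d=0$. We construct smooth $f$ and $g$, with $1/3\le g\le1$, for which a solution escapes at $t=1$. For $0\le t<1$ and a small $\nu>0$, put
\[
\tau=-\ln(1-t),\qquad s=\nu\sqrt{2(5+\tau+4\sin\tau)},\qquad G=\frac1{2-\cos\tau},
\]
\[
x_1=-\int_t^1e^{k_1(r-t)}s(r)\,dr,\qquad x_2=\dot x_1=s-k_1x_1 .
\]
Then $x_2\ge s>0$, and $x_2\to\infty$ as $t\to1$. Define $\hat\varepsilon$ and $v$ by \eqref{orig}, with $\hat\varepsilon(0)=0$. As $\nu\to0$, the functions $x_1,\hat\varepsilon$ are $O(\nu)$ uniformly, and $s,x_2,v$ are $O(\nu)$ in $L^2(0,1)$.

We have $s\dot s=\nu^2(1+4\cos\tau)\dot\tau$ and $(1+4\cos\tau)(2-\cos\tau)=7\cos\tau-2\cos2\tau$. Hence, uniformly on $[0,1)$,
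\[
I(t):=\int_0^t\frac{s\dot x_2}G=\nu^2(7\sin\tau-\sin2\tau)-k_1\int_0^t\frac{sx_2}G=O(\nu^2).
\]
Since $\mathcal N\ge1$ on $[-1,1]$, for small $\nu$ the equation $\int_0^{\kappa(t)}\mathcal N=k_\kappa I(t)$ defines a smooth function $\kappa=O(\nu^2)$. Put
\[
\bar u=\frac{\dot\kappa}{k_\kappa s},\qquad\hat\theta=\Big[1+2\Gamma_\theta\Big(\frac\kappa{k_\kappa}-\int_0^tsv\Big)\Big]^{1/2},\qquad F=\frac{\bar u-v}{\hat\theta}.
\]
The bracket is $1+O(\nu^2)$, so these functions are smooth for small $\nu$. The definitions give
\[
\dot x_2=G\mathcal N(\kappa)\bar u,\qquad\bar u=v+F\hat\theta,\qquad\dot\kappa=k_\kappa s\bar u,\qquad\dot{\hat\theta}=\Gamma_\theta Fs .
\]

Because $\dot x_1>0$ and $x_2\to\infty$, the curve $x:[0,1)\to\mathbb R^2$ is a proper embedding. A partition of unity therefore gives smooth functions $f,\chi$ on $\mathbb R^2$ with $f(x(t))=F(t)$ and $\chi(x(t))=\tau(t)$. With $g=1/(2-\cos\chi)$, Assumptions \ref{Ag}--\ref{At} hold, and we have a solution of \eqref{plant}, \eqref{orig} that escapes at $t=1$.

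\begin{remark}
This example locates the gap in \cite{FH}, which is the asserted boundedness of the integral $I_B$ in the proof of its Theorem 2. Here $\kappa$ is bounded, yet $\int_0^tG\mathcal N(\kappa)\dot\kappa=k_\kappa\int_0^ts\dot x_2\to\infty$. When $G$ varies and $\dot\kappa$ changes sign, the range of $\kappa$ does not control this integral.
\end{remark}

\section{Conclusion}
Under its four assumptions and the stated regularity conventions, the formation tracking problem of \cite{FH} is solved by a linear estimator and a static funnel feedback. The proof reduces to one barrier inequality on a finite time interval. The original controller does not solve the problem in this generality. Its estimator can be kept under explicit gain conditions, and its Nussbaum function can be kept, with a monotone argument, under uniform bounds on the control coefficients.

\end{document}
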